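# The continuous transfer operators for which split variational inequalities and fixed point problems admit a convergent finite-precision algorithm

Claude

*Autonomous unpublished manuscript*

ABSTRACT. This paper concerns split variational inequalities and fixed point problems in separable Hilbert spaces, with continuous pseudomonotone and pseudocontractive operators. The linear map joining the two spaces is replaced by an arbitrary continuous operator $A$. We consider deterministic methods that know $A$ completely and evaluate the other data to any positive accuracy they choose. We prove that a method converging strongly on all consistent problems exists if and only if the domain of $A$ is a countable union of weakly compact sets on each of which $A$ is weak-to-weak continuous. Otherwise, no such method converges even weakly on all consistent problems with nonexpansive data. The convergent algorithm solves nonconvex subproblems, and no efficiency is claimed. An example shows that the characterization fails if exact equality tests are allowed.

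*2020 Mathematics Subject Classification.* 47J25, 47J20, 65J15, 54H05.

*Key words and phrases.* split problem, variational inequality, fixed point, nonlinear transfer operator, weak continuity.

## 1. INTRODUCTION

Throughout, $H$, $H_1$ and $H_2$ are separable real Hilbert spaces. For a nonempty closed convex set $C\subset H$ and an operator $\phi:C\to H$, we write $\operatorname{Sol}(C,\phi)$ for the set of points $x^\dagger\in C$ satisfying the variational inequality

$$\langle\phi(x^\dagger),x-x^\dagger\rangle\ge0,\quad\forall x\in C.\tag{1.1}$$

**Definition 1.1.** We use the following terms.

- $\phi$ is *pseudomonotone* if $\langle\phi(x),y-x\rangle\ge0$ implies $\langle\phi(y),y-x\rangle\ge0$ for all $x,y\in C$.
- $f:H\to H$ is *pseudocontractive* if $I-f$ is monotone.
- $A:H_1\to H_2$ is *weakly continuous on* $D$ if $Ax^k\rightharpoonup Ax$ whenever $x^k,x\in D$ and $x^k\rightharpoonup x$.

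The standard tools for (1.1) are the methods of Korpelevich [11] and Tseng [14]. For pseudomonotone operators in infinite dimensions, their analysis usually assumes that $\phi$ is weakly continuous [15]. Yao, Shahzad, Postolache and Yao [17] showed that a weaker property suffices:

$$u^k\rightharpoonup u\ \text{ and }\ \liminf_k\|\phi(u^k)\|=0\quad\Longrightarrow\quad\phi(u)=0.\tag{con}$$

They separated the two properties by the map $x\mapsto\|x\|e_1$ on $\ell^2$. Their algorithm addresses the split problem of finding a point of

$$\Gamma=\{x\in\operatorname{Fix}(f)\cap\operatorname{Sol}(C,\phi):\ Ax\in\operatorname{Fix}(g)\cap\operatorname{Sol}(Q,\varphi)\},\tag{1.2}$$

which contains the split feasibility [4], split variational inequality [5] and split fixed point [6] problems. In the present paper, $C\subset H_1$ and $Q\subset H_2$ are nonempty closed convex sets. The operators $\phi:C\to H_1$ and $\varphi:Q\to H_2$ are continuous and pseudomonotone, and $f:H_1\to H_1$ and $g:H_2\to H_2$ are continuous and pseudocontractive.

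One use of weak continuity remains in [17]. The transfer operator $A$ is bounded and linear there, and weak limits are passed through it. Applications such as radiation therapy planning lead to nonlinear $A$. The methods proposed for nonlinear split feasibility give local or stationary solutions [8, 16], or assume that a proximity function is convex [12]. In nonlinear regularization theory, weak closedness of the graph is a standard sufficient hypothesis [7]. These results leave open which operators $A$ permit a convergent algorithm at all.

We answer this question for all continuous $A$, for deterministic methods that read the other data to finite precision.

**Definition 1.2.** An operator $A:H_1\to H_2$ is *piecewise weakly continuous* if $H_1$ is a countable union of weakly compact sets on each of which $A$ is weakly continuous.

Theorem 3.1 states that this property is necessary and sufficient for a strongly convergent method to exist. It is also necessary for a weakly convergent one. Hence weak convergence can always be upgraded to strong convergence, without the Fejér monotonicity used in [2]. On $\ell^2$, for example, $x\mapsto\|x\|_\infty e_1$ admits a convergent method and $x\mapsto\|x\|e_1$ does not, although both satisfy (con).

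The sufficiency proof combines known ideas: accumulated cuts [1, 13] and the leftmost-branch selection of computability theory (see [3] for related choice principles). The main contribution is necessity. Two of its ingredients are classical, namely the kernel argument behind Hurewicz's theorem [10] and an adversary in the style of Gold [9]. They are not enough, because the adversary can only present convex sets. For a merely continuous $A$, taking a convex hull may create unwanted solutions anywhere. We control these with a maximal topology in which all nonempty open sets are unbounded.

## 2. PRELIMINARIES

We write $B(x,r)$ for a closed ball, $[x,y]$ for a segment, and $G\subset H_1\times H_2$ for the graph of $A$. Topological terms refer to the norm unless they are qualified. The projection onto $C$ is characterized, among points of $C$, by

$$\langle u-\operatorname{proj}_C[u],\,z-\operatorname{proj}_C[u]\rangle\le0,\quad\forall z\in C.\tag{2.3}$$

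**Definition 2.3.** Fix $A$. An *instance* is a tuple $(C,Q,\phi,\varphi,f,g)$ as in (1.2) with $\Gamma\ne\emptyset$. It is *basic* if $C=H_1$, $Q=H_2$, $\phi=0$, $\varphi=0$, and $f,g$ are nonexpansive.

A *question* consists of a point, a tolerance $\varepsilon>0$, and one of the operators

$$\operatorname{proj}_C,\quad \phi\circ\operatorname{proj}_C,\quad f,\quad \operatorname{proj}_Q,\quad \varphi\circ\operatorname{proj}_Q,\quad g.$$

A *valid answer* is a vector at distance at most $\varepsilon$ from the value of that operator at that point.

At each step, a *method* asks a question and then outputs a point of $H_1$. Both choices are arbitrary functions of the answers received so far, and these functions may depend on $A$ in any way. The method *converges strongly (weakly) on an instance* if, for every sequence of valid answers, its outputs converge strongly (weakly) to a point of $\Gamma$.

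No restriction is placed on memory or computation. Several questions per iteration are covered by repeating outputs.

**Lemma 2.1.** *If $G$ is a countable union of weakly compact sets, then $A$ is piecewise weakly continuous.*

*Proof.* On a weakly compact subset of $G$, the projection to $H_1$ is injective and weakly continuous. It is therefore a weak homeomorphism onto a weakly compact set, and its inverse is $x\mapsto(x,Ax)$. □

The next lemma is the usual first step in proofs of Hurewicz's theorem [10].

**Lemma 2.2.** *If $A$ is not piecewise weakly continuous, there is a nonempty set $P\subset G$ such that, for all $p\in P$ and $r>0$, the weak closure of $P\cap B(p,r)$ contains a point outside $G$.*

*Proof.* Call a set small if it is covered by countably many weakly compact subsets of $G$. Let $P$ consist of those $p\in G$ for which no set $G\cap B(p,r)$ with $r>0$ is small. By the Lindelöf property, $G\setminus P$ is small. By Lemma 2.1, $G$ is not small, so $P\neq\emptyset$. If the weak closure of $P\cap B(p,r)$ lay in $G$, then $G\cap B(p,r)$ would be small. This is impossible for $p\in P$. □

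**Lemma 2.3.** *Let $\{S^l\}$ be finitely or countably many closed convex sets with a common point $z$. Let $\varepsilon_l>0$ and $\sum_l\varepsilon_l\le1$. Then $T=I-\sum_l\varepsilon_l(I-\operatorname{proj}_{S^l})$ is nonexpansive and $\operatorname{Fix}(T)=\bigcap_lS^l$.*

*Proof.* The series converges pointwise, and $T$ is a convex combination of projections and the identity. By (2.3), $\langle x-Tx,x-z\rangle\ge\sum_l\varepsilon_l\operatorname{dist}(x,S^l)^2$. This identifies the fixed points. □

## 3. MAIN RESULTS

From now on, $A:H_1\to H_2$ is continuous. We begin with the algorithm, and then prove the lemmas needed for the converse.

For $j=1,2,3,4$, let $(C_j,\psi_j,A_j)$ denote, respectively,

$$(H_1,I-f,I),\qquad(C,\phi,I),\qquad(H_2,I-g,A),\qquad(Q,\varphi,A).$$

Each $\psi_j$ is continuous and pseudomonotone. Moreover, $x\in\Gamma$ exactly when $A_jx\in\operatorname{Sol}(C_j,\psi_j)$ for all $j$.

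Let $D_1,D_2,\dots$ be weakly compact sets on each of which $A$ is weakly continuous. Choose $R_n$ bounding $\|x\|$ and $\|Ax\|$ on $D_n$, and let $\{c_i\}$ be dense in $H_1$. A *cut* is a quadruple $(j,b,y,\varepsilon)$. On $D_n$, it imposes the inequality

$$\langle b,A_jx-y\rangle\le\varepsilon\,(\|b\|+\|y\|+R_n+1).\tag{3.4}$$

**Algorithm 3.1.** Start with no stored cuts and $k=1$.

*Step 1.* Let $\Gamma_k^n$ be the set of $x\in D_n$ satisfying (3.4) for all stored cuts. Find the lexicographically first $(n,i_1,\dots,i_k)$ such that

$$\Gamma_k^n\cap B(c_{i_1},2^{-1})\cap\dots\cap B(c_{i_k},2^{-k})\ne\emptyset.\tag{3.5}$$

Output $x^k=c_{i_k}$.

*Step 2.* For each $j$, and for $l=0,1,\dots,k$ in turn, obtain vectors $y^l$ and $w^l$ within $1/k$ of $\operatorname{proj}_{C_j}[u^l]$ and $\psi_j(\operatorname{proj}_{C_j}[u^l])$, respectively, where

$$u^0=A_jx^k,\qquad u^l=A_jx^k-w^0/l\quad(l\ge1).$$

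Store the cuts $(j,u^l-y^l,y^l,1/k)$ and $(j,w^l,y^l,1/k)$.

*Step 3.* Increase $k$ by one and return to Step 1.

**Remark 3.1.** Step 1 involves only $A$ and the stored vectors, so the algorithm is a method in the sense of Definition 2.3. In general, (3.5) is a nonconvex feasibility problem.

**Lemma 3.4.** *If $\Gamma$ meets $\bigcup_nD_n$, then Algorithm 3.1 is well defined and $\{x^k\}$ converges strongly to a point of $\Gamma$.*

*Proof.* Let $x\in\Gamma\cap D_n$ and let $(j,b,y,\varepsilon)$ be a stored cut. Then $b$ and $y$ are within $\varepsilon\le1$ of vectors $\bar b$ and $\bar y=\operatorname{proj}_{C_j}[u^l]$, where $\bar b=u^l-\bar y$ or $\bar b=\psi_j(\bar y)$. By (2.3) or pseudomonotonicity, $\langle\bar b,A_jx-\bar y\rangle\le0$. Hence

$$\langle b,A_jx-y\rangle\le\langle b,\bar y-y\rangle+\langle b-\bar b,A_jx-\bar y\rangle,$$

which gives (3.4). Thus $\Gamma\cap D_n\subset\Gamma^n:=\bigcap_k\Gamma_k^n$, and Step 1 can always be performed. Each $\Gamma_k^n$ is weakly compact.

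Let $n^*$ be the least index with $E_0:=\Gamma^{n^*}\ne\emptyset$. Inductively, let $i_r^*$ be the least index with $E_r:=E_{r-1}\cap B(c_{i_r^*},2^{-r})\ne\emptyset$. The sets $E_r$ have exactly one common point $\hat x$, and $(n^*,i_1^*,\dots,i_k^*)$ satisfies (3.5) for every $k$.

Fix $r$. A string that precedes the starred one and differs from it within the first $r+1$ places has one of finitely many prefixes ending at the first difference. For each such prefix, the corresponding intersections in (3.5) decrease with $k$, are weakly compact, and have no common point. They are therefore eventually empty. So for large $k$ the selected string begins with $(n^*,i_1^*,\dots,i_r^*)$, and $\|x^k-\hat x\|\le2^{-k}+2^{1-r}$. Hence $x^k\to\hat x$.

Fix $j$ and put $z=A_j\hat x$. The point $\hat x$ satisfies (3.4) with $n=n^*$ for all cuts. We let $k\to\infty$ with $l$ fixed. The first cut with $l=0$ gives $\|z-\operatorname{proj}_{C_j}[z]\|^2\le0$, so $z\in C_j$. The second cut with $l\ge1$ then gives

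$$\langle\psi_j(z_l),z-z_l\rangle\le0,\qquad\text{where }z_l=\operatorname{proj}_{C_j}[z-\psi_j(z)/l].$$

Together with (2.3), this yields

$$l\|z-z_l\|^2\le\langle\psi_j(z),z-z_l\rangle\le\|\psi_j(z)-\psi_j(z_l)\|\,\|z-z_l\|.$$

Since $z_l\to z$, we get $l(z-z_l)\to0$. For $v\in C_j$, (2.3) gives $\langle\psi_j(z),v-z_l\rangle\ge l\langle z-z_l,v-z_l\rangle$. Letting $l\to\infty$ shows that $z\in\operatorname{Sol}(C_j,\psi_j)$. □

For the converse, we study the following hypothesis.

**(W)** Some method converges weakly on every basic instance.

A *window* is a product $V=V_1\times V_2$ of convex weakly open subsets of $H_1$ and $H_2$. A *test in $V$* is a pair $(K,W)$, where $K=K_1\times K_2\subset V$ is a product of closed convex sets, $W\subset H_1$ is weakly open, and

$$\emptyset\ne K_1\cap A^{-1}(K_2)\subset W.$$

**Lemma 3.5.** *Assume (W) and put $V^0=H_1\times H_2$. There is a rule which, given in round $j=1,2,\dots$ any test $(K^j,W^j)$ in $V^{j-1}$, returns a window $V^j$ with $K^j\subset V^j\subset V^{j-1}$ and a point $\xi^j\in W^j$, in such a way that*

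$$G\cap\bigcap_j\overline{V^j}\ne\emptyset\quad\Longrightarrow\quad\{\xi^j\}\text{ converges weakly}.\tag{3.6}$$

*Each test may depend on the earlier responses.*

*Proof.* We build a single run of the method. Questions about operators other than $f$ and $g$ receive the exact answers common to all basic instances. We also build weights $0<\varepsilon_l\le2^{-l}$ and closed convex sets $S^l=S_1^l\times S_2^l\supset V^l$. The operator

$$T_j=I-\sum_{l\le j}\varepsilon_l(I-\operatorname{proj}_{S^l})$$

on $H_1\times H_2$ acts separately on the two factors, so we regard it as a pair $(f,g)$. We maintain the following property: after round $j$, every answer given so far has error strictly below its tolerance with respect to $T_j$.

In round $j$, choose $\varepsilon_j$ so small that these finitely many strict inequalities also hold for

$$T'=T_{j-1}-\varepsilon_j(I-\operatorname{proj}_{K^j}).$$

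By Lemma 2.3, $\operatorname{Fix}(T')=K^j$. Thus $T'$ is a basic instance whose solutions all lie in $W^j$. Continue the run, answering with exact values of $T'$. By (W), some new output lies in $W^j$. Call it $\xi^j$ and pause.

For $i=1,2$, let $\Pi_i\supset K_i^j$ be the polyhedron defined by the inequalities (2.3) for the set $K_i^j$, as $u$ ranges over the points of $H_i$ queried so far. At these points, the projections onto $\Pi_i$ and $K_i^j$ agree. For $\eta>0$, put

$$S_i^j=\{\operatorname{dist}(\cdot,\Pi_i)\le\eta\},\qquad V_i^j=V_i^{j-1}\cap\{\operatorname{dist}(\cdot,\Pi_i)<\eta\}.$$

The distance to a polyhedron is convex and depends continuously on finitely many linear functionals, so $V^j$ is a window. The projections onto $S_i^j$ and $\Pi_i$ differ by at most $\eta$. For small $\eta$, all the strict inequalities therefore hold for $T_j$.

Now suppose that $G$ meets $\bigcap_j\overline{V^j}\subset\bigcap_jS^j$. By Lemma 2.3, the pointwise limit of the $T_j$ is a basic instance. All our answers are valid for it. Hence the outputs converge weakly, and so does their subsequence $\{\xi^j\}$. □

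Next we construct the topology that will guide the choice of tests. For $O\subset H$ and a compact set $L\subset H\times\mathbb R$, define

$$O[L]=\{v\in H:\ x+tv\in O\ \text{ for all }(x,t)\in L\}.$$

By compactness, $O[L]$ is open if $O$ is open, and weakly open if $O$ is weakly open. We have $O[\emptyset]=H$, $O[\{(0,1)\}]=O$, and

$$(O\cap O')[L]=O[L]\cap O'[L],\qquad O[L]\cap O[L']=O[L\cup L'],\qquad O[L][L']=O[L''],\tag{3.7}$$

where $L''=\{(x+tx',tt'):(x,t)\in L,\ (x',t')\in L'\}$.

**Lemma 3.6.** *If $\dim H=\infty$, there is a topology $\tau$ on $H$, between the weak and norm topologies, with the following properties.*

1. *If $O\in\tau$ and $L$ is compact, then $O[L]\in\tau$.*
2. *Every nonempty member of $\tau$ is unbounded.*
3. *If $\Omega$ is norm open and $\Omega\notin\tau$, then $O\cap\Omega[L]$ is nonempty and bounded for some $O\in\tau$ and some compact $L$.*

*Proof.* Call a family of norm open sets admissible if it contains the weakly open sets, is closed under finite intersections, and satisfies 1 and 2. The weak topology is admissible, and so is the union of a chain of admissible families. By Zorn's lemma, there is a maximal admissible family $\tau$.

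Let $O=\bigcup_\alpha O_\alpha$ with $O_\alpha\in\tau$, and let $v\in O[L]$. We can write $L$ as a finite union of compact sets $L_i$ with $v\in O_{\alpha_i}[L_i]$. Then $v\in\bigcap_iO_{\alpha_i}[L_i]\subset O[L]$. It follows that the unions of members of $\tau$ form an admissible family. By maximality, $\tau$ is a topology.

For $\Omega$ as in 3, the sets $O\cap\Omega[L]$ form a family strictly larger than $\tau$. By (3.7), this family is closed under finite intersections and satisfies 1. It must therefore violate 2. □

Fix such a topology. By property 1, it is invariant under translations and nonzero dilations. Every $\tau$-open set $U\ni0$ contains a unit vector, because $U[\{0\}\times[0,1]]$ is unbounded.

For a norm closed set $N$, define

$$\rho_N(x)=\sup\{\operatorname{dist}(x,N\cap O):\ x\in O\in\tau\}\in[0,\infty].$$

Then $\rho_N\ge\operatorname{dist}(\cdot,N)$. If $\rho_N(x)<r<\infty$, every $\tau$-neighbourhood of $x$ contains a point of $N$ at distance less than $r$ from $x$. In particular, $x$ then lies in the $\tau$-closure $\overline N^{\tau}$.

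**Lemma 3.7.** *Let $N\subset H$ be norm closed.*

*(i) Let $L$ be compact, with $|t|<\rho_N(x)$ for all $(x,t)\in L$. Then there is a $\tau$-open set $U\ni0$ such that $x+tw\notin N$ whenever $(x,t)\in L$, $w\in U$ and $\|w\|\le1$.*

*(ii) If $O\in\tau$ meets $\overline N^\tau\setminus N$, then $\inf_{O\setminus N}\rho_N=0$.*

*Proof.* (i) Given $(x_0,t_0)\in L$, choose $r$ with $|t_0|<r<\rho_N(x_0)$. Choose a $\tau$-open set $O\ni x_0$ that misses $N\cap B(x_0,r)$. Let $L_0$ be a compact neighbourhood of $(x_0,t_0)$ in $L$ on which $x\in O$ and $\|x-x_0\|+|t|\le r$. Then $O[L_0]$ has the required property for $L_0$. Cover $L$ by finitely many such neighbourhoods and intersect the resulting sets.

(ii) The norm open set $\Omega=O\setminus N$ is not in $\tau$. So some set $D=O'\cap\Omega[L]$, with $O'\in\tau$ and $L$ compact, is nonempty and bounded. Suppose that $\rho_N\ge r>0$ on $\Omega$. Choose $\varepsilon>0$ with $\varepsilon|t|<r$ for all $(x,t)\in L$, and choose $v\in D$ with

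$$\|v\|^2>\sup_{u\in D}\|u\|^2-\varepsilon^2/2.$$

Apply (i) to $\{(x+tv,\varepsilon t):(x,t)\in L\}$ to obtain $U$. The conditions

$$w\in U,\qquad v+\varepsilon w\in O'\cap O[L],\qquad\langle v,w\rangle>-\varepsilon/4$$

define a $\tau$-open set containing $0$, so some unit vector $w$ satisfies them. Then $v+\varepsilon w\in D$ and $\|v+\varepsilon w\|^2>\|v\|^2+\varepsilon^2/2$. This contradicts the choice of $v$. □

Now let $M$ be a norm closed set with $0\notin M$ and $\rho_M(0)<\infty$. Put

$$\rho=\rho_M,\qquad m=\operatorname{dist}(0,M)^2>0,\qquad\lambda(x)=\|x\|^2+\rho(x)^2.$$

We have $\|y\|^2=\|x\|^2+\|y-x\|^2+2\langle y-x,x\rangle$, and the last term is arbitrarily small on a suitable weak neighbourhood of $x$. Therefore

$$\lambda(x)=\sup_{x\in O\in\tau}\ \inf_{y\in M\cap O}\|y\|^2.\tag{3.8}$$

Consequently, $\lambda\ge m$, and $\lambda$ is lower semicontinuous for $\tau$ and hence for the norm.

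For $\delta\ge0$, call $q$ a *$\delta$-tip* if $[0,q]\cap M=\emptyset$, $\lambda(q)<\infty$, and

$$\lambda(sq)\ge\lambda(q)-\delta(1-s),\quad\forall s\in[0,1].\tag{3.9}$$

The origin is a $0$-tip. The next lemma moves a tip arbitrarily close to $M$ without leaving a prescribed weak neighbourhood.

**Lemma 3.8.** *Let $0\le\delta<\delta'<m$ and $\varepsilon>0$. Let $q$ be a $\delta$-tip, and let $V_1\supset[0,q]$ be convex and weakly open. Then there is a $\delta'$-tip $q'\in V_1$ with $\rho(q')<\varepsilon$ and $\|q'-q\|<\rho(q)+\varepsilon$.*

*Proof.* Put $d=\lambda(q)\ge m$ and let $\eta\in(0,1)$. The set

$$N=\{y:\ \|y\|^2\le d+\eta,\ [0,y]\cap M\ne\emptyset\}$$

is norm closed. By (3.8), $q\in\overline N^\tau\setminus N$.

There is a $\tau$-open set $O$ with $q\in O\subset V_1$ on which

$$|\langle y-q,q\rangle|<\eta\qquad\text{and}\qquad\lambda(sy)>d-\delta(1-s)-\eta,\quad\forall s\in[0,1].\tag{3.10}$$

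To obtain the second inequality, divide $[0,1]$ into finitely many intervals $J=[\alpha,\beta]$ with $\delta(\beta-\alpha)\le\eta/2$. Then intersect the $\tau$-open sets $\{\lambda>d-\delta(1-\alpha)-\eta/2\}[\{0\}\times J]$, each of which contains $q$ by (3.9).

Lemma 3.7(ii) provides $y\in O\setminus N$ with $\rho_N(y)<\eta$. Since $y\in\overline N^\tau$ and closed balls are $\tau$-closed, $\|y\|^2\le d+\eta$. As $y\notin N$, it follows that $[0,y]\cap M=\emptyset$.

We claim that $\rho(s_0y)\le\eta$ for some $s_0\in[0,1]$. Otherwise, Lemma 3.7(i) applies to $M$ and $\{(sy,s\eta):0\le s\le1\}$. It gives a $\tau$-open set $U\ni0$ such that $y+\eta w\notin N$ for all $w\in U$ with $\|w\|\le1$. This would imply $\rho_N(y)\ge\eta$, which proves the claim.

Thus $\lambda(s_0y)\le s_0^2(d+\eta)+\eta^2\le s_0d+2\eta$. Comparison with (3.10) gives

$$(d-\delta)(1-s_0)<3\eta.\tag{3.11}$$

Let $s_1$ minimize the lower semicontinuous function $\lambda(sy)+\delta'(1-s)$ on $[0,1]$, and put $q'=s_1y\in V_1$. Minimality gives $\lambda(sq')\ge\lambda(q')-\delta's_1(1-s)$ for $s\in[0,1]$, so $q'$ is a $\delta'$-tip. It also gives, by (3.10) and $\delta'<d$,

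$$d-\eta+(\delta'-\delta)(1-s_1)<\lambda(q')+\delta'(1-s_1)\le\lambda(s_0y)+\delta'(1-s_0)\le d+2\eta.\tag{3.12}$$

By (3.11) and (3.12), both $s_0$ and $s_1$ tend to $1$ as $\eta\to0$. The middle inequality of (3.12) yields

$$\rho(q')^2=\lambda(q')-s_1^2\|y\|^2\le\eta^2+\delta'(1-s_0)+(1-s_1^2)\|y\|^2.$$

Finally, $\|y-q\|^2=\|y\|^2-\|q\|^2-2\langle y-q,q\rangle\le\rho(q)^2+3\eta$, so

$$\|q'-q\|\le(1-s_1)\|y\|+\sqrt{\rho(q)^2+3\eta}.$$

A sufficiently small $\eta$ gives both assertions. □

**Lemma 3.9.** *Assume (W) and $\dim H_1=\infty$, and let $\tau$ be a topology on $H_1$ as in Lemma 3.6. Then $A^{-1}(Y)\in\tau$ for every weakly open set $Y\subset H_2$.*

*Proof.* Suppose not. Then there is a closed half-space $Q_0\subset H_2$ such that the norm closed set $M=A^{-1}(Q_0)$ is not $\tau$-closed. By Lemma 3.7(ii), $\rho_M$ is finite at some point outside $M$. Move the origin of $H_1$ to this point and use the notation above. Set

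$$\gamma=\frac m4,\qquad R=2\rho(0),\qquad\theta=\frac{\gamma}{3R^2},\qquad r_0=\frac{\sqrt{\gamma\theta}}2.$$

Note that $R^2\ge4m$, so $\theta\le1/48$.

Let $q$ be a $\gamma$-tip with $\rho(q)\le r_0$. Then $\|q\|^2\ge m-r_0^2\ge m/2$. Since $\rho(q)>0$, (3.9) gives

$$\rho(sq)^2\ge\rho(q)^2+(1-s^2)\|q\|^2-\gamma(1-s)>\gamma(1-s),\quad\forall s\in[0,1].\tag{3.13}$$

Define the weakly open sets

$$W_-(q)=\{x:\langle x,q\rangle<(1-\tfrac52\theta)\|q\|^2\},\qquad W_+(q)=\{x:\langle x,q\rangle>(1-\tfrac32\theta)\|q\|^2\}.$$

We show that, for each sign, every window $V\supset[0,q]\times Q_0$ admits a test $(K_1\times Q_0,W_\pm(q))$ with $K_1\supset[0,q]$.

*The test for $W_-(q)$.* If $1-3\theta\le s\le1$ and $0\le t\le1-s$, then $(tR)^2\le\gamma(1-s)<\rho(sq)^2$. Apply Lemma 3.7(i) to these pairs $(sq,tR)$ to obtain $U$. Since $\rho(0)<R$, there is a point

$$v\in M\cap V_1\cap RU\quad\text{with}\quad\|v\|<R,\quad|\langle v,q\rangle|<\tfrac\theta2\|q\|^2.$$

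Let $K_1=\{sq+tv:s,t\ge0,\ s+t\le1\}$. This triangle lies in $V_1$ and meets $M$ at $v$. Each of its points in $M$ has $s<1-3\theta$, and so lies in $W_-(q)$.

*The test for $W_+(q)$.* If $0\le t\le s\le1-\theta$, then $(2tr_0)^2\le\gamma\theta<\rho(sq)^2$. Apply Lemma 3.7(i) to the pairs $(sq,2tr_0)$ to obtain $U$. Since $\rho(q)<2r_0$, there is a vector

$$v\in2r_0U\quad\text{with}\quad q+v\in M\cap V_1,\quad\|v\|<2r_0,\quad|\langle v,q\rangle|<\tfrac\theta2\|q\|^2.$$

Let $K_1=\{sq+tv:0\le t\le s\le1\}$. This triangle lies in $V_1$ and meets $M$ at $q+v$. Each of its points in $M$ has $s>1-\theta$, and so lies in $W_+(q)$.

We now use the rule of Lemma 3.5. Put $q^0=0$, $\delta_j=\gamma(1-2^{-j})$ and $r_j=2^{-j}r_0$. Suppose that $q^{j-1}$ is a $\delta_{j-1}$-tip and that the current window contains $[0,q^{j-1}]\times Q_0$. Lemma 3.8 gives a $\delta_j$-tip $q^j$ such that the window contains $[0,q^j]\times Q_0$ and

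$$\rho(q^j)<r_j,\qquad\|q^j-q^{j-1}\|<\rho(q^{j-1})+r_j.$$

Present a test for $W_-(q^j)$ in round $2j-1$ and a test for $W_+(q^j)$ in round $2j$. Both returned windows contain $[0,q^j]\times Q_0$, so the construction continues.

The sequence $\{q^j\}$ is Cauchy and $\operatorname{dist}(q^j,M)\le\rho(q^j)\to0$. Its limit $p$ therefore lies in $M$. Hence $p\ne0$, and $(p,Ap)$ belongs to the closure of every window. By (3.6), $\xi^j\rightharpoonup\xi$ for some $\xi$. Passing to the limit in the even and odd rounds gives

$$(1-\tfrac32\theta)\|p\|^2\le\langle\xi,p\rangle\le(1-\tfrac52\theta)\|p\|^2,$$

which is impossible. □

These lemmas yield the characterization.

**Theorem 3.1.** *Let $H_1,H_2$ be separable real Hilbert spaces and let $A:H_1\to H_2$ be continuous. For the deterministic finite-precision methods of Definition 2.3, the following statements are equivalent.*

*(a) Some method converges strongly on every instance of (1.2).*

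*(b) Some method converges weakly on every basic instance.*

*(c) $A$ is piecewise weakly continuous.*

*Proof.* Lemma 3.4 gives (c)⇒(a), and (a)⇒(b) is immediate.

Suppose that (b) holds and (c) fails. Then $\dim H_1=\infty$, since otherwise $A$ would be weakly continuous on every ball. Take $\tau$ on $H_1$ from Lemma 3.6 and $P$ from Lemma 2.2. We use the rule of Lemma 3.5, starting from any $p^1\in P$.

In round $j$, write $V=V^{j-1}$ and suppose that $p^j\in P\cap V$. Choose $0<r\le2^{-j}$ with $B(p^j,r)\subset V$. By Lemma 2.2, the weak closure of $P\cap B(p^j,r)$ contains a point $(z,w)$ with $w\ne Az$. This point lies in $V$. Choose disjoint open half-spaces $Y_+\ni w$ and $Y_-\ni Az$.

Since $(z,w)$ is in the weak closure of $G$, some $y_0\in V_1$ has $Ay_0\in V_2\cap Y_+$. By continuity of $A$ at $z$, there is $t_0\in(0,1)$ such that $y=y_0$ satisfies

$$y\in V_1,\qquad Ay\in V_2\cap Y_+,\qquad A\big((1-t)z+ty\big)\in Y_-\quad\forall t\in[0,t_0].\tag{3.14}$$

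By Lemma 3.9 and property 1 of $\tau$, the set defined by (3.14) is $\tau$-open. It is nonempty and hence unbounded. Choose $y$ in it with $t_0\|y-z\|>j+\|z\|$, and put

$$K_1=[z,y]\subset V_1,\qquad K_2=[w,Ay]\subset V_2\cap Y_+.$$

Then $y\in K_1\cap A^{-1}(K_2)$. Every point $(1-t)z+ty$ of this intersection has $t>t_0$, and so has norm greater than $j$. Thus $(K_1\times K_2,\{x:\|x\|>j\})$ is a test in $V$, and we present it. The returned window is a weak neighbourhood of $(z,w)$. It therefore contains a point $p^{j+1}\in P\cap B(p^j,r)$, and the construction continues.

The sequence $\{p^j\}$ is Cauchy. Its limit belongs to the closed set $G$ and to every $\overline{V^j}$. By (3.6), $\{\xi^j\}$ converges weakly and is therefore bounded. This contradicts $\|\xi^j\|>j$. □

The necessity part also applies to iterations written in exact arithmetic, provided that each iterate depends continuously on the data.

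**Corollary 3.1.** *Let $X_1,X_2,\dots$ be maps from the basic instances to $H_1$ that are continuous for pointwise convergence of $(f,g)$. If $\{X_k(f,g)\}$ converges weakly to a point of $\Gamma$ for every basic instance, then $A$ is piecewise weakly continuous.*

*Proof.* At stage $n$, ask for $f$ and $g$ at the first $n$ points of fixed dense sequences, with tolerance $1/n$. Let $\mathcal I_n$ be the set of basic instances for which all answers so far are valid. By nonexpansiveness, any sequence with $n$th term in $\mathcal I_n$ converges pointwise to the true instance. Hence $\operatorname{diam}X_k(\mathcal I_n)\to0$ for each $k$.

For $k=1,2,\dots$ in turn, wait until this diameter is below $1/k$ and then output a point of $X_k(\mathcal I_n)$. While waiting, repeat the previous output (initially $0$). This method satisfies (b). □

**Corollary 3.2.** *The continuous operators satisfying (a) are closed under sums and compositions, whenever these are defined. Moreover, if $A$ satisfies (a), then:*

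*(i) every nonempty open subset of $H_1$ contains a ball on which $A$ is weakly continuous;*

*(ii) if $\dim H_1=\infty$, the preimage of every weakly open set is empty or unbounded.*

*Proof.* Let $A$ and $A'$ have pieces $D_n$ and $D_l'$ as in Definition 1.2. For the sum, use the pieces $D_n\cap D_l'$. For $A'\circ A$, use $D_n\cap A^{-1}(D_l')$. Assertion (i) follows from Baire's theorem, and (ii) follows from Lemma 3.9. □

## APPENDIX

We apply the criterion to concrete operators, and then show that finite precision is an essential hypothesis.

**Proposition 3.1.** *Let $\sigma:\mathbb R\to\mathbb R$ be continuous, with $|\sigma(t)|\le c(1+|t|)$ for some constant $c$. The continuous operator $Ax=\sigma\circ x$ on $L^2(0,1)$ satisfies (a) if and only if $\sigma$ is affine.*

*Proof.* Continuous affine operators are weakly continuous. If $\sigma$ is not affine, choose $\alpha,\beta$ with $\sigma(\frac{\alpha+\beta}2)\ne\frac{\sigma(\alpha)+\sigma(\beta)}2$. Given a ball with centre $x$, let $x^k$ equal $x$ on $(\varepsilon,1)$ and alternate between $\alpha$ and $\beta$ on $2k$ equal subintervals of $(0,\varepsilon)$. For small $\varepsilon$, all $x^k$ lie in the ball. On $(0,\varepsilon)$, the weak limits of $x^k$ and $Ax^k$ equal $\frac{\alpha+\beta}2$ and $\frac{\sigma(\alpha)+\sigma(\beta)}2$. So $A$ is weakly continuous on no ball, and Corollary 3.2(i) excludes (a). □

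**Example 3.1.** Consider the following operators on $\ell^2$. Both satisfy (con), by weak lower semicontinuity of the two norms.

(i) For the operator $Ax=\|x\|e_1$ of [17], the set $\{x:\langle Ax,e_1\rangle<1\}$ is nonempty and bounded. By Corollary 3.2(ii), both (a) and (b) fail.

(ii) The operator $Ax=\|x\|_\infty e_1$ is weakly continuous on no neighbourhood of $0$. However, the countably many weakly compact sets

$$\{x:\ \|x\|\le n,\ \pm x_i\ge|x_l|\ \text{for all }l\}$$

cover $\ell^2$, and $Ax=\pm x_ie_1$ on each of them. Hence (a) holds.

**Example 3.2.** We construct a $1$-Lipschitz function $A$ that violates (c), but for which (1.2) has a strongly convergent algorithm if evaluations and equality tests are exact.

Let $H_2=\mathbb R$. Let $H_1$ have an orthonormal basis $\{e_t\}$ indexed by the finite strings of positive integers, including the empty string. For a finite or infinite string $s$, put $z_s=\sum_t2^{-|t|}e_t$, where $t$ runs over the finite prefixes of $s$. The set $Z$ of all $z_s$ is bounded and closed under coordinatewise limits, so it is weakly compact. The infinite strings give the norm closed subset $Z_\infty=Z\cap\{\|x\|^2=4/3\}$. For finite $s$, let $r_s=2^{-|s|-3}$, and define

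$$Ax=\sup_{s\text{ finite}}\max\{0,\ r_s-\|x-z_s\|_\infty\}.$$

We have $\|z_s-z_{s'}\|_\infty\ge4r_s$ whenever $s$ is finite and $s'\ne s$. So the cubes $\{\|x-z_s\|_\infty\le r_s\}$ miss $Z_\infty$, and any two of them are at distance at least twice the larger radius.

*Condition (c) fails.* By Baire's theorem on $Z_\infty$, one of the pieces would contain $z_b$ for all infinite extensions $b$ of some finite string $s$. A sequence of such points converges weakly to $z_s$. But $Az_b=0$ and $Az_s=r_s>0$.

*The set $H_1\setminus Z_\infty$ has a cover by pieces.* A limit of points from pairwise different cubes is a $\|\cdot\|_\infty$-accumulation point of $Z$, and so lies in $Z_\infty$. Every point outside $Z_\infty$ therefore has a neighbourhood meeting at most one cube. By Example 3.1(ii) and the Lindelöf property, $H_1\setminus Z_\infty$ is covered by weakly compact sets $D_1,D_2,\dots$ on which $A$ is weakly continuous.

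*The exact algorithm.* Put $S=\operatorname{Fix}(f)\cap\operatorname{Sol}(C,\phi)$. Run Algorithm 3.1 with the extra piece $D_0=Z$, on which $Ax$ is replaced by $0$ in (3.4). At the same time, test one finite string $s$ per iteration for $z_s\in S$. This amounts to the equalities $f(z_s)=z_s$, $\operatorname{proj}_C[z_s]=z_s$ and $\operatorname{proj}_C[z_s-\phi(z_s)]=z_s$.

Suppose that no test succeeds. The proof of Lemma 3.4 gives a strong limit $\hat x$, and the cuts with $j=1,2$ show that $\hat x\in S$. If the limiting piece is $Z$, then $\hat x\in Z_\infty$, where $A$ does equal $0$. In either case the remaining cuts give $\hat x\in\Gamma$.

If a test succeeds, restart with $D_1,D_2,\dots$ alone. These pieces contain a solution. Indeed, if $x\in\Gamma\cap Z_\infty$, then $[z_s,x]$ lies in the convex set $S$. This segment crosses the boundary of the cube about $z_s$ at a point outside $Z_\infty$, where $A$ takes the same value $0$ as at $x$. That point belongs to $\Gamma$, so Lemma 3.4 applies.
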